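# Battle of the Sexes on networks: when can correlations be screened?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Battle of the Sexes on a finite network, with a common payoff ratio $0<s<1$. A fixed device gives each player one bit of advice, correlated across every link. We ask whether the network can screen the device, so that the actions are independent in every equilibrium. We prove that this happens for some network and device if and only if $s$ is rational. Let $\Delta$ be the largest degree, $\delta$ the smallest absolute link covariance of the advice, and $\eta$ the smallest distance from a player's indifference threshold to an integer. If $\eta>0$, some equilibrium has total link covariance at least $\eta^2\delta/(4\Delta+7)$. For unfrustrated devices the bound improves to $\eta^2\delta/7$. Examples show that both bounds have the optimal order. The surviving correlation can be confined to one link of an arbitrarily long chain, whereas on rings with alternating preferences it can always be spread over a positive fraction of the links.

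**Keywords:** asymmetric games, correlation devices, Ising model, games on networks, mountain pass.

## I. Introduction

People who need to coordinate often receive related information, even when nobody has designed it to help them. If they disagree about the best outcome, taking this information at face value need not be rational. They may still be able to use part of it. Our aim is to find out whether a network of conflicting preferences can make it entirely unusable.

The Battle of the Sexes on a network is a standard model of such conflicts [1,2], and Aumann's correlation device is a standard model of the information [3]. Correia and Stoof [4] let players follow a device probabilistically, which renormalizes its correlations. Correia, Leestmaker, Stoof and Broere [5] applied this to networks of two and three players and expressed the outcomes in Ising parameters. Every region of their two-player diagram contains an equilibrium that uses the advice, including the regions where the device is almost uncorrelated. This leads us to ask whether the same holds on all networks, and how much correlation must survive.

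Related work gives itself more freedom in choosing the device or the game. The sunspot literature finds signal processes that influence equilibrium, in some cases by index theory [6,7]. Rudov, Sandomirskiy and Yariv [8] show that a regular Nash equilibrium is an extreme correlated equilibrium exactly when at most two players randomize. There the device may be designed for the game. Kizilkale, Rodriguez and Vohra [9] and Awaya and Krishna [10] instead fix a distribution and construct a game in which it is a strict correlated equilibrium. Here both are given, the number of players is arbitrary, and the equilibria need not be regular.

We use the potential of the game [11] and the monotonicity of its best responses [12]. Two ideas come from nonlinear analysis. An order-preserving map has a third fixed point between two ordered attracting ones [13], and a mountain pass cannot have two independent unstable directions [14,15]. A device supplies a second such direction at any mixed equilibrium that leaves it unused on a link between randomizing players. Our main step is a quantitative form of this observation that does not depend on the size of the network.

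Sec. II sets up the correlated game. Sec. III constructs a screening network for every rational $s$, and Sec. IV proves the lower bounds. Sec. V compares networks on which the surviving correlation is small, localized or extensive. Secs. VI and VII give a discussion and conclusions, and two appendices complete the proofs.

## II. Correlated games on networks

In this section we recall the model of Ref. [5] and write its equilibrium conditions for a general network.

### A. Battle of the Sexes

The network is a finite simple graph with $n$ players, link set $E$, and degrees $1\le d_i\le\Delta$. Each player prefers C or D and plays one action against all her neighbors. On each link she earns $1$ if both play her preferred action, $s$ if both play the other action, and $0$ otherwise. Throughout, $0<s<1$.

Put $\tau=s/(1+s)$, and define the threshold $t_i=\tau d_i$ if $i$ prefers C and $t_i=(1-\tau)d_i$ if she prefers D. When $k$ neighbors play C, her gain from playing C rather than D is $(1+s)(k-t_i)$. We write
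$$\eta=\min_i\operatorname{dist}(t_i,\mathbb Z)=\min_i\operatorname{dist}(\tau d_i,\mathbb Z).$$
Thus $\eta>0$ means that nobody can be indifferent against pure actions.

### B. Correlation device and Ising model

A device is any distribution of advice $\sigma\in\{0,1\}^n$, where $1$ stands for C. Player $i$ sees only $\sigma_i$. Brackets denote averages over the device, and
$$p_i=\langle\sigma_i\rangle,\qquad c_{ij}=\langle\sigma_i\sigma_j\rangle-p_ip_j,\qquad \delta=\min_{ij\in E}|c_{ij}|.$$
We always assume $\delta>0$. Since $c_{ij}$ is $p_i(1-p_i)$ times a difference of conditional probabilities,
$$\delta\le p_i(1-p_i)\le 1/4. \tag{1}$$

Ising models in the spins $\mu_i=2\sigma_i-1$, with any fields and many-body terms, are included whenever their link covariances are nonzero. We call the device *unfrustrated* if there are signs $\epsilon_i=\pm1$ with $\epsilon_i\epsilon_jc_{ij}>0$ on every link. This holds on trees, and whenever all link covariances are positive.

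A response strategy gives the probability $x_i(\sigma_i)$ of playing C. In the notation of Ref. [5], $x_i(1)=P^i_{FC}$ and $x_i(0)=1-P^i_{FD}$. We decompose it as
$$x_i=m_i+r_i(\sigma_i-p_i).$$
The players randomize independently, so the renormalized covariances of their actions are $c^R_{ij}=r_ir_jc_{ij}$. Our measure of surviving correlation is
$$Q=\sum_{ij\in E}c^R_{ij}.$$
The total payoff exceeds that of independent play with the same marginals by $2(1+s)Q$. Also, $c^R_{ij}=p^R_{CC}p^R_{DD}-p^R_{CD}p^R_{DC}$, so it has the sign of the renormalized Ising coupling of the pair.

### C. Slope analysis

Up to a positive factor, the slope of player $i$'s payoff with respect to $x_i(\sigma_i)$ is
$$g_i(\sigma_i)=\sum_{j\sim i}\langle x_j\mid\sigma_i\rangle-t_i .$$
A profile $x$ is an *equilibrium* if $x_i=1$ wherever $g_i>0$ and $x_i=0$ wherever $g_i<0$. We call a profile *pure* if each $x_i$ is identically $0$ or identically $1$. The pure equilibria are then the pure Nash equilibria of the game without a device. They include all-D and all-C.

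The network *screens* the device if the actions are independent in every equilibrium.

## III. Screening at rational payoffs

In this section we show that the possibility of screening depends on the arithmetic of $s$.

**Theorem 1.** *Let $0<s<1$. Some network screens some device with $\delta>0$ if and only if $s$ is rational. If $s=u/v$ in lowest terms, every such network has a player whose degree is a multiple of $u+v$.*

Both necessary conditions follow from Theorem 2 below, which rules out screening when $\eta>0$. Indeed, $\eta=0$ requires $\tau d_i\in\mathbb Z$ for some $i$. This makes $s$ rational, and since $\tau=u/(u+v)$ it makes $d_i$ a multiple of $u+v$. We now construct the screening networks.

### A. Two opposing groups

Write $s=u/v$ with $uv$ even, doubling both integers if necessary. Take $v$ players of each preference. Within each group place a $u$-regular graph, which exists because $u<v$ and $uv$ is even. Link every pair of players with opposite preferences. The thresholds in the two groups are $u$ and $v$.

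Consider any device for which, on every link and for all advice values,
$$1-\varepsilon\le\frac{p(\sigma_i,\sigma_j)}{p(\sigma_i)p(\sigma_j)}\le1+\varepsilon,\qquad\text{where }\ \varepsilon<\frac1{2v-1}. \tag{2}$$
A zero-field Ising model on the network with a small uniform coupling $J>0$ satisfies (2) and has $\delta>0$. We claim that all equilibria are pure.

Let $y_i(\sigma_i)$ be the probability that $i$ plays against her preference. In either group, the slope with respect to $y_i$ is
$$\Big\langle\sum_{j\sim i,\ \text{same group}}y_j-\sum_{j\in\text{other group}}y_j\ \Big|\ \sigma_i\Big\rangle. \tag{3}$$
Let $Y_C$ and $Y_D$ be the sums of $\langle y_i\rangle$ over the two groups.

Suppose $Y_C>0$, and choose $i$ in the C group with $\langle y_i\rangle\ge Y_C/v$. Her slope (3) is nonnegative for some advice, so (2) gives
$$(1-\varepsilon)Y_D\le(1+\varepsilon)(1-1/v)Y_C<(1-\varepsilon)Y_C .$$
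Thus $Y_C>0$ implies $Y_D<Y_C$. In the same way, $Y_D>0$ implies $Y_C<Y_D$. At least one of the two sums therefore vanishes, say $Y_D$.

If now $\langle y_i\rangle>0$, every neighbor of $i$ in her own group has a positive slope (3) for both advice values, and so has $y\equiv1$. There is at least one such neighbor, and this in turn forces $y_i\equiv1$. The equilibrium is pure, so the device is screened. ∎

### B. Four players

At the value $s=1/2$ used in Ref. [5], this network is the complete graph with two players of each preference. For the zero-field Ising device with uniform coupling $J\ne0$, put $X=e^{2J}$. Then
$$\kappa=\langle\mu_i\mu_j\rangle=\frac{X^4-1}{X^4+4X+3}>-\frac13 .$$
The ratios in (2) equal $1\pm\kappa$, so the device is screened when $\kappa<1/3$.

Always following the advice is an equilibrium when $3(1+\kappa)/2\ge2$, that is, when $\kappa\ge1/3$. At $J\approx0.227$ the device therefore jumps from being unusable to being a correlated equilibrium itself.

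## IV. Correlations that survive renormalization

In this section we prove that a network with $\eta>0$ always has an equilibrium that retains a definite amount of correlation.

**Theorem 2.** *For any network and preferences with $\eta>0$, and any binary device with $\delta>0$, there is an equilibrium with*
$$Q\ge\frac{\eta^2\delta}{4\Delta+7}\qquad\text{and}\qquad\max_{ij\in E}c^R_{ij}\ge\frac{\eta^3\delta}{5\Delta^4}. \tag{4}$$
*If the device is unfrustrated, it also satisfies $Q\ge\eta^2\delta/7$. If there are $N$ pure equilibria, at least $N-1$ distinct equilibria satisfy these bounds.*

For example, $\eta=1/3$ when $s=1/2$ and no degree is divisible by three.

### A. The highest intermediate equilibrium

The correlated game has the potential
$$\Phi(x)=\sum_{ij\in E}\langle x_ix_j\rangle-\sum_it_i\langle x_i\rangle .$$
With the slopes evaluated at $x$, it satisfies
$$\Phi(x+y)=\Phi(x)+\sum_i\langle g_iy_i\rangle+\sum_{ij\in E}\langle y_iy_j\rangle. \tag{5}$$

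Order profiles coordinatewise. Call two distinct pure equilibria $a\le b$ *adjacent* if no other pure equilibrium lies in the box $[a,b]=\{z:a\le z\le b\}$. Adjacent pairs exist, because all-D and all-C are equilibria. The following mountain-pass statement is proved in App. A.

**Lemma 1.** *Let $\eta>0$ and let $a\le b$ be adjacent. The equilibria in $[a,b]\setminus\{a,b\}$ form a nonempty compact set. If $x$ maximizes $\Phi$ on this set, no continuous path in $[a,b]$ along which $\Phi>\Phi(x)$ joins a profile $z^-\le x$ to a profile $z^+\ge x$.*

Fix such an $x$, and note that it is not pure. We show that it satisfies the bounds of Theorem 2. Define
$$w_i=\min(m_i,1-m_i),\qquad W=\sum_{ij\in E}w_iw_j,\qquad Q_i=\sum_{j\sim i}c^R_{ij}.$$
The quantity $W$ measures how uncertain the actions of neighbors are.

Writing $f_\pm=\max(\pm f,0)$, the equilibrium conditions give
$$Q_i=\langle g_i(x_i-m_i)\rangle=(1-m_i)\langle(g_i)_+\rangle+m_i\langle(g_i)_-\rangle\ \ge\ w_i|\langle g_i\rangle| . \tag{6}$$
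In particular $Q\ge0$, and $\sum_iw_i|\langle g_i\rangle|\le2Q$.

### B. A path around the pass

Put $\rho=\delta/(\Delta+1)$ in general, and $\rho=\delta$ for an unfrustrated device. By (1), $0<\rho\le1/4$. App. B provides signs $\epsilon_i$ such that
$$\sum_{ij\in E}w_iw_j\epsilon_i\epsilon_jc_{ij}\ge\rho W. \tag{7}$$
We claim that
$$W\le2Q/\rho. \tag{8}$$

Suppose not, so that $W>0$ and $Q<\rho W/2$. We construct a path forbidden by Lemma 1. Let $m$ be the profile in which each player ignores her advice and plays C with probability $m_i$. Since $\Phi(x)=\Phi(m)+Q$, and the slopes at $m$ are $\langle g_i\rangle$, Eq. (5) gives
$$\Phi(m+y)-\Phi(x)=-Q+\sum_i\langle g_i\rangle\langle y_i\rangle+\sum_{ij\in E}\langle y_iy_j\rangle. \tag{9}$$

The middle part of the path runs from $m-w$ to $m+w$ and uses the advice on the way:
$$y_i=w_i\big[\alpha+(1-|\alpha|)\,\epsilon_i(\sigma_i-p_i)\big],\qquad-1\le\alpha\le1 .$$
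By (6) and (7), the right side of (9) is at least
$$-(1+2|\alpha|)Q+\alpha^2W+(1-|\alpha|)^2\rho W\ \ge\ W\Big[(1+\rho)\alpha^2-3\rho|\alpha|+\frac\rho2\Big].$$
The quadratic in brackets has discriminant $\rho(7\rho-2)<0$, so it is positive.

We continue from $m+w$ along
$$y_i=w_i+\lambda(x_i-m_i-w_i)_+,\qquad0\le\lambda\le1,$$
which ends at a profile $z^+\ge x$. Since $\langle(x_i-m_i)_+\rangle=\langle(x_i-m_i)_-\rangle\le w_i$, we have $0\le\langle y_i\rangle\le2w_i$. Moreover $y_i\ge w_i$. The right side of (9) is therefore at least $W-5Q\ge3W/8>0$.

The same estimate holds for $y_i=-w_i-\lambda(m_i-w_i-x_i)_+$, which leads from $m-w$ to a profile $z^-\le x$.

All probabilities on this path lie in $[0,1]$, and players with $a_i=b_i$ never move. The path thus stays in $[a,b]$, contradicting Lemma 1. This proves (8).

### C. Size of the correlations

We now use $\eta>0$ to show that $W$ and $Q$ cannot both be small. Define
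$$M=\sum_iw_i,\qquad S_i=\sum_{j\sim i}w_j,\qquad \nu_i=\min_{e\in\{0,1\}}\max_{\sigma_i}|x_i(\sigma_i)-e|,\qquad \nu=\sum_i\nu_i .$$
Call $i$ *active* if $\nu_i>0$. Since $x$ is not pure, the number $n_A$ of active players is positive. The slope of an active player takes a nonnegative value and a nonpositive value. We need three inequalities.

First, rounding every $m_j$ to $0$ or $1$ changes $\langle g_i\rangle$ by at most $S_i$, and turns it into an integer minus $t_i$. Hence
$$S_i+|\langle g_i\rangle|\ge\eta. \tag{10}$$

Second, round every $x_j$ to its nearest pure strategy. If $\sum_{j\sim i}\nu_j<\eta$, the same reasoning shows that $g_i$ has one strict sign for both advice values. Hence
$$\sum_{j\sim i}\nu_j\ge\eta\quad\text{for every active } i. \tag{11}$$
In particular, $\nu\ge\eta$ and $\Delta\nu\ge\eta n_A$.

Third,
$$Q_i\ge\delta\,\nu_i\,|\langle g_i\rangle| . \tag{12}$$
To prove this, we may assume that $i$ is active and $\langle g_i\rangle\ne0$. Then $x_i$ equals $0$ or $1$ for some advice, so $\nu_i\le|r_i|$. Activity gives $|\langle g_i\rangle|\le|g_i(1)-g_i(0)|$. Since $Q_i=p_i(1-p_i)\,r_i\,[g_i(1)-g_i(0)]$ is nonnegative, (12) follows from (1).

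Multiply (10) by $w_i$, sum, and use (6). Then do the same with $\nu_i$ and (12). This gives
$$\eta M\le2W+2Q,\qquad \eta\nu\le\sum_i\nu_iS_i+2Q/\delta. \tag{13}$$

As $S_i\le M$, the second inequality implies $(\eta-M)\nu\le2Q/\delta$. It follows that $\eta^2\le\eta M+2Q/\delta$: this is trivial if $M\ge\eta$, and otherwise follows from $\nu\ge\eta$. Combining it with (13), (8) and $\delta\le1/4$, we obtain
$$\eta^2\le2W+2Q+\frac{2Q}\delta\le\Big(\frac{4\delta}\rho+\frac52\Big)\frac Q\delta .$$
The two choices of $\rho$ give the two bounds on $Q$.

For the bound on a single link, $\nu_i\le1$ gives $\sum_i\nu_iS_i\le\Delta M$, while (13) and (8) give $\eta M\le(4\Delta+\frac92)Q/\delta$. Since $2\eta\le1$,
$$\eta^3n_A\le\Delta\eta^2\nu\le\Delta\Big[\Delta\Big(4\Delta+\frac92\Big)+1\Big]\frac Q\delta\le\frac{10\Delta^3Q}\delta .$$
Only links between active players contribute to $Q$, and there are at most $\Delta n_A/2$ of them. One of them therefore has $c^R_{ij}\ge2Q/(\Delta n_A)\ge\eta^3\delta/(5\Delta^4)$.

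App. B shows that there are at least $N-1$ adjacent pairs, and that they give distinct equilibria. This completes the proofs of Theorems 2 and 1. ∎

## V. Comparing networks

In this section we show that both bounds on $Q$ have the right order, and we examine where the correlation is located. For a zero-field device with $\kappa=\langle\mu_i\mu_j\rangle=4c_{ij}$, we use
$$\langle x_j\mid\sigma_i\rangle=m_j\pm\kappa r_j/2,\qquad|r_j|\le2m_j. \tag{14}$$

### A. Frustration on the complete network

Take the complete graph on $\Delta+1\ge3$ players who all prefer C, with $\Delta\tau=\eta\le1/4$. Let the device be the zero-field Ising model with any uniform $J<0$. All covariances equal $-\delta$, and the positive variance of $\sum_i\sigma_i$ gives $4\delta<1/\Delta$. We claim that every equilibrium has
$$Q\le6\eta^2\delta/\Delta .$$

If some $x_j$ takes the value $1$, every other player has slope at least $(1-4\delta)/2-\eta>0$. The equilibrium is then all-C, and $Q=0$.

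Otherwise all slopes are nonpositive. Put $\Sigma=\sum_im_i$. Averaging $\Sigma-m_i\le\eta$ over $i$ gives $\Sigma\le\eta(1+1/\Delta)$. A player with $m_i>0$ is indifferent for some advice, so $\eta\le(1+4\delta)(\Sigma-m_i)$ by (14). Hence $\Sigma-m_i\ge\eta(1-1/\Delta)$, and so $m_i\le2\eta/\Delta$. Therefore
$$Q=-\delta\sum_{i<j}r_ir_j\le\frac\delta2\sum_ir_i^2\le2\delta\sum_im_i^2\le\frac{6\eta^2\delta}\Delta .$$
The first bound in (4) is thus optimal up to an absolute constant.

### B. Confinement on a chain

Take a chain of $n\ge4$ players and $s\le1/3$. Player $1$ prefers D and the others prefer C. The thresholds are $1-\tau,2\tau,\dots,2\tau,\tau$, and $\eta=\tau\le1/4$. Let the device be a zero-field Ising chain whose link correlations $\kappa_i=\tanh J_{i,i+1}$ satisfy
$$0<\kappa_1<\kappa_2<\dots<\kappa_{n-1}<\min(1/2,\,2\kappa_1).$$
We claim that in every equilibrium only the last link can be correlated, and that $Q\le16\eta^2\delta$.

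Suppose first that some player plays C surely after some advice. Since $(1+\kappa_i)/2>2\tau$, players $2,\dots,n$ all do so after that advice. Since $(1-\kappa_{n-1})/2>\tau$, player $n$ then always plays C. This propagates back along the chain and gives all-C.

Otherwise all slopes are nonpositive. Consider a maximal run of consecutive players with $m>0$, starting at $i\le n-2$. Player $i$ is indifferent for some advice, so
$$m_{i+1}+\kappa_i|r_{i+1}|/2=t_i\ge2\tau .$$
For player $i+2$, take the advice that maximizes the contribution of $i+1$. Then
$$m_{i+1}+\kappa_{i+1}|r_{i+1}|/2+\langle x_{i+3}\mid\sigma_{i+2}\rangle\le t_{i+2}\le2\tau,$$
with the convention $x_{n+1}=0$. As $\kappa_{i+1}>\kappa_i$, we must have $r_{i+1}=0$ and $x_{i+3}\equiv0$. Every link of the run therefore contains player $i+1$, who ignores her advice.

The only possible correlated link is $(n-1,n)$. Nonpositive slopes give $m_n\le2\tau$ and $m_{n-1}\le\tau$, so (14) yields $Q\le2\tau^2\kappa_{n-1}\le16\eta^2\delta$. The unfrustrated bound is thus optimal up to an absolute constant, even on arbitrarily large connected networks.

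The gradient in the couplings matters, however small it is. Suppose instead that all $\kappa_i$ equal $\kappa$. Put $x(1)=4\tau/(1+\kappa)$ and $x(0)=0$ on the pairs $(2,3),(6,7),\dots$ contained in $\{2,\dots,n-2\}$, and let everyone else play D. All slopes are nonpositive, and they vanish wherever $x>0$. This is an equilibrium with about $n/4$ correlated links.

### C. Rings and lattices

Suppose that $\eta>0$ and that there are $K$ pure equilibria whose sets of C players are nonempty and at mutual distance at least $3$. Below each one, choose a pure equilibrium adjacent to all-D, and apply Sec. IV.

The sum of the resulting $K$ profiles is again an equilibrium, because a player and her neighbors meet at most one of the $K$ sets. For every device with $\delta>0$, it has at least $K$ positively correlated links and
$$Q\ge K\eta^2\delta/(4\Delta+7).$$

On a ring with alternating preferences, such as Network 1 of Ref. [5], we have $\eta>0$ for every $0<s<1$. Three consecutive players with preferences C, D, C form one such set, so we can take $K=\lfloor n/6\rfloor$.

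Now take a $d$-dimensional periodic cubic lattice of side $L$, with $2d\tau\notin\mathbb Z$ and independent uniform preferences. A unit cube of players who prefer C, whose outside neighbors all prefer D, forms one such set. Its members have $d>2d\tau$ neighbors playing C, and each outside neighbor has $1<2d(1-\tau)$.

This pattern occurs independently at the centers of disjoint boxes of side $4$, with probability $2^{-(d+1)2^d}$. With probability tending to one as $L\to\infty$, $K$ is therefore at least a constant times $n$. The resulting bound holds for all devices at once.

## VI. Discussion

The qualitative part of Theorem 2 extends to advice from any finite alphabet, provided that it is dependent across every link. Lemma 1, Eq. (6) and the first inequality of (13) do not use binary advice. If $Q=0$ at the highest intermediate equilibrium, they give $W\ge\eta M/2>0$. Choose a link with $w_iw_j>0$. In Sec. IV B, replace the functions $\epsilon_k(\sigma_k-p_k)$ by positively correlated centered indicators at its two ends, and by zero elsewhere. The path then gives the same contradiction for some $0<\rho\le1/4$.

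The count $N-1$ resembles the result of Gul, Pearce and Stacchetti [16] that a generic game with $N$ pure equilibria has at least $N-1$ mixed ones. Such a count does not by itself rule out screening, since mixed equilibria can ignore the device. The equilibria of Theorem 2 all use it, and they exist in addition to every Nash equilibrium of the original game.

Our results concern existence. The consensus equilibria remain available, and we make no claim that an update rule selects the correlated ones. We have also not classified the networks with $\eta=0$ that screen, or optimized the single-link bound.

## VII. Conclusion

For devices correlated across every link, screening in the network Battle of the Sexes is possible exactly at rational payoff ratios. At $s=1/2$ it first occurs with four players, just beyond the three-player networks of Ref. [5].

When $\eta>0$, the total link covariance that can be guaranteed for binary advice is of order $\eta^2\delta/\Delta$, or $\eta^2\delta$ without frustration. The network cannot remove this correlation from all its equilibria, but it can confine it to a single link.

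## Appendix A: Equilibria between two pure equilibria

Here we prove Lemma 1. Define a map on profiles by
$$(Tz)_i=\min\big\{1,\max\{0,\,z_i+g_i/\Delta\}\big\},$$
with the slopes evaluated at $z$. It is continuous and order preserving, and its fixed points are exactly the equilibria. It therefore maps $[a,b]$ into itself.

At a pure equilibrium, $|g_i|\ge\eta$ for all $i$. Hence $T$ maps a neighborhood of $a$ to the point $a$, and likewise for $b$. In particular, $a$ and $b$ are isolated equilibria. The sets of profiles whose orbits reach $a$ and $b$, respectively, are open and disjoint.

For $y=Tz-z$ we have $g_iy_i\ge\Delta y_i^2$ pointwise. Also, $\sum_{ij\in E}\langle y_iy_j\rangle\ge-\frac\Delta2\sum_i\langle y_i^2\rangle$. Eq. (5) thus gives
$$\Phi(Tz)-\Phi(z)\ge\frac\Delta2\sum_i\langle y_i^2\rangle .$$
As $\Phi$ is bounded, the steps of any orbit tend to zero. Every limit point of the orbit of $z$ is therefore an equilibrium with potential at least $\Phi(z)$. If such a limit point is $a$ or $b$, the orbit reaches it.

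If $a$ and $b$ were the only equilibria in $[a,b]$, the two open sets would partition this connected box, which is impossible. The remaining equilibria therefore form a nonempty set. It is compact because $a$ and $b$ are isolated.

Let $x$ maximize $\Phi$ on this set. Every $z\in[a,b]$ with $\Phi(z)>\Phi(x)$ has an orbit that reaches $a$ or $b$, and the destination is constant along any path of such profiles. If $z^+\ge x$, its orbit stays above $x$ and cannot reach $a$. If $z^-\le x$, its orbit stays below $x$ and cannot reach $b$. No such path can join $z^-$ to $z^+$. ∎

## Appendix B: Combinatorics of signs and equilibria

### 1. Choice of signs

For an unfrustrated device, the signs in the definition give (7).

In general we use Vizing's theorem [17]: the links of a simple graph of maximum degree $\Delta$ can be partitioned into $\Delta+1$ matchings. With link weights $w_iw_j$, one of these matchings has weight at least $W/(\Delta+1)$.

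On each of its links, choose the relative sign so that $\epsilon_i\epsilon_jc_{ij}=|c_{ij}|$. Give every matched pair, and every unmatched player, an independent uniform overall sign. All other links contribute zero on average. The mean of the left side of (7) is then at least $\delta W/(\Delta+1)$, so some choice of signs satisfies (7).

### 2. Counting equilibria

Every pure equilibrium other than all-C has an adjacent one above it. There are thus at least $N-1$ adjacent pairs.

Suppose that a non-pure equilibrium $x$ lies in both $[a,b]$ and $[a',b']$, where both pairs are adjacent. Let $\beta$ be the best-response map on pure profiles. It is single valued because $\eta>0$, and it preserves order. If a pure profile satisfies $z\le x$, then $\beta(z)\le x$, since a positive slope at $z$ remains positive at $x$ for both advice values.

Start from $z=\max(a,a')\le x$, for which $\beta(z)\ge z$. The iterates increase to a pure equilibrium $a''$ with $a\le a''\le x\le b$. Since $x\ne b$, adjacency forces $a''=a$, and hence $a'\le a$. By symmetry $a=a'$. The same argument with the order reversed gives $b=b'$. Different adjacent pairs therefore give different equilibria. ∎
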